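\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{A Short Regret Analysis for\\ Reinforcement Learning with Lookahead Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning in which the agent is shown, before it acts, either the reward or the next state that each action would produce. \citet{merlis2024} proved tight regret bounds for these two problems by two separate and lengthy analyses. We give one short proof of both bounds, for the same algorithms with the same bonuses. The proof writes the two algorithms as a single recursion, bounds the error made at each random draw, and sums these errors with one telescoping inequality. It assumes only the inequalities of Hoeffding, Bernstein and Ville. It also lowers the additive terms of the regret, from $H^3S^2A$ to $H^2S^2A$ for reward lookahead and from $H^3S^4A^3$ to $H^2S(S+A)$ for transition lookahead.
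\end{abstract}

\section{Introduction}
An action in reinforcement learning (RL) has two outcomes, a reward and a next state, and the agent normally learns both after committing to the action. With one-step lookahead, one of the two is announced in advance for every action. A learner must then compete with the best policy that uses these announcements.

\citet{merlis2024} solved this problem for tabular environments with $S$ states, $A$ actions and horizon $H$, by adapting the MVP algorithm of \citet{zhang2021}. Let $\iota=\ln(SAHK/\delta)$. Theorems 1 and 2 of that paper state that, with probability at least $1-\delta$ and for every number of episodes $K$, the algorithms MVP-RL (reward lookahead) and MVP-TL (transition lookahead) have regret
\begin{equation}\label{eq:known}
O\big(\sqrt{H^3SAK}\,\iota+H^3S^2A\,\iota^2\big)
\quad\text{and}\quad
O\big(\sqrt{H^2SK}(\sqrt H+\sqrt A)\,\iota+H^3S^4A^3\iota^2\big),
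\end{equation}
respectively. Each proof builds an extended environment, derives a law of total variance in it, converts the variances in the bonuses to variances of the played policy, and unrolls a recursion over the horizon. Together they use seven families of martingale events. The second proof also represents policies by ranked lists, to avoid an additive term of order $S^A$.

In this work, we prove both bounds at once, with smaller additive terms. The argument has one family of martingale events, which concerns only the visit counts. It needs no lists, no variances of the played policy and no recursion with factors $1+O(1/H)$.

\textbf{Outline.} Section~\ref{sec:setting} defines the two problems and Section~\ref{sec:compare} puts them in a common form. Section~\ref{sec:learning} states the algorithms and the theorem and explains the proof, and Section~\ref{sec:conclusions} concludes. The complete proof is in the appendix.

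\paragraph{Related Work.}
The closest work is \citet{merlis2024}, whose analysis builds on \citet{efroni2021}. The model, the Bellman equations and the algorithms are taken from it. So is the idea of cutting each step into two halves. That paper also proves concentration for maxima by discretizing their parameters. It uses this for rewards, but sets it aside for transitions, where applying it to the whole value enlarges the leading term.

Later papers study other models. \citet{merlis2026} treats several steps of joint reward and transition lookahead, and must also control an error term under a distribution with very large support. \citet{pla2026a,pla2026b} treat discounted problems with exogenous contexts and with multi-step transition lookahead; the latter also bounds the difference between estimated and optimal values uniformly and then absorbs it. We know of no other proof of \eqref{eq:known}.

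Our tools come from RL without lookahead. Separating the optimal value from the optimistic one goes back to \citet{azar2017}, and paying for a covering only on their difference is familiar from linear MDPs \citep{hu2022,he2023}. Bounding a sum of variances by telescoping squared values is used by \citet{zhang2021}, and for this difference by, among others, \citet{chen2021} and \citet{zhou2023}. \citet{lee2025} stress the benefit of summing variances in expectation and treating the counts separately. The term \emph{surplus} is from \citet{simchowitz2019}, and our supermartingale for the counts is in the style of \citet{dann2017}. What we add is the common form of the two problems, and the observation that in this form these tools suffice.

\section{Setting and Notations}\label{sec:setting}
The state space $\Scal$ and the action space $\Acal$ have sizes $S$ and $A$, and an episode has $H$ steps. At step $h$, in state $s_h$, the agent sees a vector $x_h=(x_h(a))_{a\in\Acal}\sim P_{h,s_h}$, picks an action $a_h$, and then sees $y_h\sim P_{h,s_h,a_h}$. Each draw has the stated law conditionally on everything before it. The laws are unknown, and the coordinates of $x_h$ may be arbitrarily dependent.

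\paragraph{Reward Lookahead.} Here $x_h\in[0,1]^A$ and $y_h\in\Scal$. The reward is $R_h=x_h(a_h)$ and the next state is $s_{h+1}=y_h$.

\paragraph{Transition Lookahead.} Here $x_h\in\Scal^A$ and $y_h\in[0,1]$. The next state is $s_{h+1}=x_h(a_h)$ and the reward is $R_h=y_h$.

\medskip
In both problems, a policy $\pi$ chooses $a_h$, possibly at random, from $(h,s_h,x_h)$. Its value is $V^\pi(s)=\E[\sum_{h=1}^HR_h\mid s_1=s,\pi]$. Episode $k$ starts at a state $s_1^k$, which may depend arbitrarily on the past, and the learner plays a policy $\pi^k$. The regret is
\[
\Reg(K)=\sum_{k=1}^K\Big(\max_\pi V^\pi(s_1^k)-V^{\pi^k}(s_1^k)\Big).
\]

\paragraph{Other Notations.} We call an index $z=(h,s)$ or $z=(h,s,a)$ a \emph{site}. The set $\Z$ of sites has at most $2SAH$ elements, and an episode visits $2H$ distinct sites. We write $P_zf$ and $\sigma_z(f)$ for the mean and standard deviation of a function $f$ under $P_z$. Let $n_z^k$ be the number of visits to $z$ before episode $k$. If $n_z^k\ge1$, then $\hat P_z^kf$ and $\hat\sigma_z^k(f)$ are the mean and standard deviation under the empirical law of those draws. We drop the indices $k$ and $z$ when they are fixed. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

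\section{Comparing Reward Lookahead and Transition Lookahead}\label{sec:compare}
The two problems differ only in which outcome is revealed first. For $v:\Scal\to\mathbb R$, put $v[o]=o$ if the outcome $o$ is a reward, and $v[o]=v(o)$ if it is a state. In both problems,
\begin{equation}\label{eq:symmetry}
R_h+v(s_{h+1})=v[x_h(a_h)]+v[y_h].
\end{equation}
To each site we attach a class $\F_z$ of \emph{payoffs}, indexed by $v\in[0,H]^S$ and $u\in[0,2H]^A$:
\[
y\mapsto v[y]\quad\text{at }z=(h,s,a),\qquad\qquad x\mapsto\max_a\{v[x(a)]+u(a)\}\quad\text{at }z=(h,s).
\]
Let $\Z^r$ be the set of sites that draw rewards and $\Z^p$ the set of sites that draw states. The table lists the four cases, with a bound $d_z$ on the number of coordinates of $(v,u)$ that the payoff involves.
\begin{center}
\begin{tabular}{lllll}
\toprule
Lookahead & Site & Type & Payoff & $d_z$\\
\midrule
Reward & $(h,s)$ & $\Z^r$ & $\max_a\{x(a)+u(a)\}$ & $A$\\
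Reward & $(h,s,a)$ & $\Z^p$ & $v(y)$ & $S$\\
Transition & $(h,s)$ & $\Z^p$ & $\max_a\{v(x(a))+u(a)\}$ & $S+A$\\
Transition & $(h,s,a)$ & $\Z^r$ & $y$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Every payoff takes values in $[0,3H]$, and it moves by at most $2\eta$ when each coordinate of $(v,u)$ moves by at most $\eta$. At a reward site, each payoff ranges in an interval of length one. In both problems, $\sum_{z\in\Z^r}d_z=SAH$.

\section{Planning and Learning with One-Step Lookahead}\label{sec:learning}
Starting from $V^*_{H+1}=0$, define backwards in $h$
\begin{equation}\label{eq:bellman}
\begin{aligned}
f^*_{h,s,a}(y)&=V^*_{h+1}[y], &\qquad f^*_{h,s}(x)&=\max_a\{V^*_{h+1}[x(a)]+U^*_{h,s,a}\},\\
U^*_z&=P_zf^*_z, & V^*_h(s)&=U^*_{h,s}.
\end{aligned}
\end{equation}
By induction, $f^*_{h,s}$ and $V_h^*$ take values in $[0,H-h+1]$. Hence each $f^*_z$ belongs to $\F_z$ and takes values in $[0,H]$. These are the Bellman equations of \citet{merlis2024}, and Appendix~\ref{app:process} reproves what we need about them.

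\begin{proposition}\label{prop:bellman}
In both problems, $V^*_1(s)=\max_\pi V^\pi(s)$ for all $s\in\Scal$.
\end{proposition}

\subsection{Regret-Minimization with Lookahead}
Before episode $k$, both MVP-RL and MVP-TL run \eqref{eq:bellman} with empirical laws and bonuses $b_z$. Starting from $\bar V_{H+1}=0$, they compute
\begin{equation}\label{eq:algorithm}
\begin{aligned}
\bar f_{h,s,a}(y)&=\bar V_{h+1}[y], &\qquad \bar f_{h,s}(x)&=\max_a\{\bar V_{h+1}[x(a)]+\bar U_{h,s,a}\},\\
\bar U_z&=\hat P_z\bar f_z+b_z, & \bar V_h(s)&=\min\{\bar U_{h,s},H\}.
\end{aligned}
\end{equation}
At a site that has never been visited, $\bar U_z=H$, except that $\bar U_{h,s,a}=1$ in MVP-TL. The policy $\pi^k$ plays an action attaining the maximum in $\bar f_{h,s_h}(x_h)$. With $\eps_z^k=\sqrt{L_k/\max\{n_z^k,1\}}$, the bonuses of \citet{merlis2024} are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
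\begin{tabular}{lll}
\toprule
 & MVP-RL & MVP-TL\\
\midrule
$b_z$, $z\in\Z^r$ & $3\sqrt{A/2}\,\eps_z$ & $\min\{\eps_z,1\}$\\
$b_z$, $z\in\Z^p$ & $\min\{\frac{20}{3}\hat\sigma_z(\bar f_z)\eps_z+\frac{400}{9}H\eps_z^2,\,H\}$ & $\frac{20}{3}\hat\sigma_z(\bar f_z)\eps_z+\frac{400}{3}H\eps_z^2$\\
$L_k$ & $\ln\big(144S^2AH^2k^3(k+1)/\delta\big)$ & $\ln\big(16S^3A^2Hk^2(k+1)/\delta\big)$\\
\bottomrule
\end{tabular}
\end{center}
The truncations ensure that $\bar V_h(s)\in[0,H]$ and $\bar U_{h,s,a}\in[0,2H]$, so $\bar f_z\in\F_z$. For both algorithms,
\begin{equation}\label{eq:log}
e^{L_k}\ge16SAHk^2(k+1)/\delta .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\iota=\ln(SAHK/\delta)$. For each algorithm, with probability at least $1-\delta$, the following holds for all $K\ge1$:
\begin{align*}
\text{MVP-RL:}\qquad&\Reg(K)\lesssim\sqrt{H^3SAK}\,\iota+H^2S^2A\,\iota^2,\\
\text{MVP-TL:}\qquad&\Reg(K)\lesssim\sqrt{H^2SK}\big(\sqrt H+\sqrt A\big)\iota+H^2S(S+A)\,\iota^2.
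\end{align*}
\end{theorem}
The proof is in Appendix~\ref{app:regret}. The theorem contains both bounds in \eqref{eq:known}, including their logarithmic factors.

\subsection{Proof Concepts}
Define the \emph{excess} and the \emph{surplus} of a site by
\begin{equation}\label{eq:surplus}
\Delta_z=\bar f_z-f^*_z,\qquad e_z=\max\{\bar U_z-P_z\bar f_z,\,0\}.
\end{equation}
Under optimism, the regret is at most the total expected surplus $W$ of the visited sites. The surplus comes from the bonus and from the estimation errors on $f^*_z$ and $\Delta_z$. The function $f_z^*$ is deterministic, so its error is about $\sigma_z(f_z^*)\eps_z$. The function $\Delta_z$ depends on the data, but only through $d_z$ numbers. Rounding these bounds its error by about $\sigma_z(\Delta_z)\sqrt{d_z}\,\eps_z$, however large the support of $P_z$ is.

It remains to sum the variances. The total variance of a process with values in $[0,B]$ is at most $2B$ times its total downward drift, plus a terminal term. For the optimal values, this gives $3H^2$ per episode. The excess ends at zero and drifts down by at most the surplus, so its variances sum to at most $6HW$. By Cauchy--Schwarz, up to logarithms,
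\[
W\lesssim H\sqrt{|\Z^p|K}+H\sqrt{SAK}+\sqrt{W\cdot H\textstyle\sum_zd_z}+H\textstyle\sum_zd_z .
\]
Solving for $W$ shows that the rounding costs only the additive term $H\sum_zd_z$. The two bounds of Theorem~\ref{thm:main} then follow by counting sites.

\section{Conclusions and Future Work}\label{sec:conclusions}
Reward lookahead and transition lookahead admit the same regret analysis. Their leading terms differ because the first has $SAH$ transition sites and the second has $SH$. The proof also shows that the reward bonus of MVP-RL is larger than necessary: it goes through unchanged with $b_{h,s}=\eps_{h,s}$. We do not claim that the additive terms are optimal. Without lookahead they can be removed \citep{zhang2024}, and it would be interesting to know whether this is possible here.

\appendix

\section{Structure of the Appendix}
Appendix~\ref{app:proofs} proves Proposition~\ref{prop:bellman} and Theorem~\ref{thm:main}, for both problems at once. It uses two elementary lemmas, proved in Appendix~\ref{app:aux}, and three classical inequalities, stated in Appendix~\ref{app:existing}.

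\section{Proofs for Reward and Transition Lookahead}\label{app:proofs}

\subsection{Data Generation Process}
We may assume that each site $z$ holds its own i.i.d.\ sequence with law $P_z$, whose $i$th term is revealed at the $i$th visit. Then $\hat P^k_z$ is the empirical law of the first $n_z^k$ terms.

Let $\mathcal H_k$ be the history before the first draw of episode $k$, including $s_1^k$. It determines $\pi^k$ and all quantities in \eqref{eq:algorithm} and \eqref{eq:surplus} for that episode. Let $q_z^k$ be the probability, given $\mathcal H_k$, that episode $k$ visits $z$.

\subsection{Values Along an Episode}\label{app:process}
Fix an episode and condition on $\mathcal H_k$. Its sites are $z_{2h-1}=(h,s_h)$ and $z_{2h}=(h,s_h,a_h)$, and its draws are $\xi_{2h-1}=x_h$ and $\xi_{2h}=y_h$. Let $\E_t$ and $\Var_t$ condition on everything before the draw $\xi_t$, so that $z_t$ is known and $\xi_t\sim P_{z_t}$. With $R_{<h}=\sum_{j<h}R_j$, define $M^*_1,\dots,M^*_{2H+1}$ and $c^*_1,\dots,c^*_{2H}$ by
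\begin{align*}
M^*_{2h-1}&=R_{<h}+V^*_h(s_h), & c^*_{2h-1}&=R_{<h},\\
M^*_{2h}&=R_{<h}+f^*_{h,s_h}(x_h), & c^*_{2h}&=R_{<h}+V^*_{h+1}[x_h(a_h)].
\end{align*}
Define $\bar M_t$ and $\bar c_t$ in the same way from $\bar V$ and $\bar f$. All four quantities with index $t$ are known before $\xi_t$ is drawn. Also, $M^*_t\in[0,H]$, and both $M^*_{2H+1}$ and $\bar M_{2H+1}$ equal the total reward. For $t\le2H$,
\begin{align}
M^*_{t+1}&=c^*_t+f^*_{z_t}(\xi_t), & M^*_t&\ge c^*_t+U^*_{z_t}=\E_tM^*_{t+1} &&\text{under any policy},\label{eq:star}\\
\bar M_{t+1}&=\bar c_t+\bar f_{z_t}(\xi_t), & \bar M_t&\le\bar c_t+\bar U_{z_t}\le\E_t\bar M_{t+1}+e_{z_t} &&\text{under }\pi^k.\label{eq:bar}
\end{align}
The identities on the left are the definitions for odd $t$, and follow from \eqref{eq:symmetry} for even $t$. On the right, for odd $t$, we used $V_h^*(s)=U^*_{h,s}$ and $\bar V_h(s)\le\bar U_{h,s}$. For even $t$, we used that $a_h$ is a candidate in the maximum defining $f^*_{h,s_h}(x_h)$, and that under $\pi^k$ it attains the maximum defining $\bar f_{h,s_h}(x_h)$. The last inequality in \eqref{eq:bar} is the definition of $e_z$.

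\begin{proof}[Proof of Proposition~\ref{prop:bellman}]
By \eqref{eq:star}, $V_1^*(s_1)=M_1^*\ge\E M^*_{2H+1}=V^\pi(s_1)$ for every policy $\pi$. Equality holds throughout for a policy that attains the maximum in \eqref{eq:bellman}.
\end{proof}

\subsection{The First Good Event -- Concentration}
\begin{lemma}\label{lem:concentration}
There is an event $\G_1$ of probability at least $1-3\delta/4$ on which the following hold for all $k$ and all $z$ with $n_z^k\ge1$.
\begin{enumerate}
\item[(a)] $|(\hat P-P)f^*|\le\sqrt2\,\sigma(f^*)\eps+H\eps^2/3$ and $|\hat\sigma(f^*)-\sigma(f^*)|\le4H\eps$.
\item[(b)] If $z\in\Z^r$, then $|(\hat P-P)f^*|\le\eps$.
\item[(c)] For every $g=f-f^*$ with $f\in\F_z$, and in particular for $g=\Delta$,
\[
|(\hat P-P)g|\lesssim\sigma(g)\sqrt d\,\eps+Hd\eps^2\qquad\text{and}\qquad\hat\sigma(g)\lesssim\sigma(g)+H\sqrt d\,\eps .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
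Fix $k$, $z$ and $1\le n\le k$. Consider the first $n$ draws of $z$, with $L=L_k$ and $\eps=\sqrt{L/n}$. Part (a) fails with probability at most $4e^{-L}$, by Lemma~\ref{lem:deviation} with $B=H$ and $\lambda=L$. Part (b) fails with probability at most $2e^{-2L}\le e^{-L}$, by Hoeffding's inequality.

For (c), first restrict the coordinates of $(v,u)$ to multiples of $H/n$. This leaves at most $(2n+1)^d\le(3k)^d$ functions $g$, each with values in $[-H,3H]$. Lemma~\ref{lem:deviation} with $B=4H$ and $\lambda=2dL$ gives (c) for all of them, except with probability $4(3k)^de^{-2dL}\le e^{-L}$; here we used $e^L\ge12k$. Any other $g$ is within $2H/n\le2H\min\{\eps,\eps^2\}$ of one of these in the supremum norm. Means and standard deviations, true or empirical, are $1$-Lipschitz in this norm. So (c) extends to all $g$, with larger constants.

By \eqref{eq:log}, a union bound over $k$, $z$ and $n$ costs at most $\sum_k2SAH\cdot k\cdot6e^{-L_k}\le\frac{3\delta}{4}\sum_k\frac1{k(k+1)}=\frac{3\delta}4$.
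\end{proof}

\subsection{Optimism of the Upper Confidence Values}
\begin{lemma}\label{lem:optimism}
On $\G_1$, in every episode, $\Delta_z\ge0$ for all $z$ and $\bar V_h\ge V^*_h$ for all $h$.
\end{lemma}
\begin{proof}
We claim that $\Delta_z\ge0$ implies $\bar U_z\ge U^*_z$. If $z$ is unvisited or its bonus is truncated, then $\bar U_z$ is at least the largest possible value of $f^*_z$, namely $H$, or $1$ at a reward site of MVP-TL. At any other reward site, $b_z\ge\eps$, and the claim follows from Lemma~\ref{lem:concentration}(b).

At any other transition site, $0\le\Delta\le3H$ gives $\hat\sigma(f^*)\le\hat\sigma(\bar f)+\hat\sigma(\Delta)\le\hat\sigma(\bar f)+(3H\hat P\Delta)^{1/2}$. By Lemma~\ref{lem:concentration}(a) and the AM--GM inequality,
\begin{align*}
Pf^*&\le\hat Pf^*+\sqrt2\,\hat\sigma(f^*)\eps+6H\eps^2\\
&\le\hat Pf^*+\sqrt2\,\hat\sigma(\bar f)\eps+\big(\hat P\Delta+\tfrac32H\eps^2\big)+6H\eps^2\ \le\ \hat P\bar f+b_z .
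\end{align*}
This proves the claim.

Now suppose that $\bar V_{h+1}\ge V^*_{h+1}$, which holds for $h=H$. Then $\Delta_{h,s,a}\ge0$, so $\bar U_{h,s,a}\ge U^*_{h,s,a}$ for all $s,a$. Hence $\Delta_{h,s}\ge0$, so $\bar U_{h,s}\ge V_h^*(s)$. Since $V^*_h\le H$, we get $\bar V_h\ge V^*_h$.
\end{proof}

\subsection{The Second Good Event -- Martingale Concentration}
\begin{lemma}\label{lem:counts}
There is an event $\G_2$ of probability at least $1-\delta/4$ on which $\sum_{k=1}^Kq_z^k(\eps_z^k)^2\le4L_K^2$ for all $z$ and $K$.
\end{lemma}
\begin{proof}
Fix $z$. Let $X_k=\mathbf 1\{\text{episode $k$ visits $z$}\}/\max\{n_z^k,1\}$ and $\mu_k=\E[X_k\mid\mathcal H_k]$, so that $q_z^k(\eps_z^k)^2=L_k\mu_k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E[e^{-X_k}\mid\mathcal H_k]\le e^{-\mu_k/2}$. Thus $\exp\sum_{k\le K}(\mu_k/2-X_k)$ is a supermartingale in $K$. By Ville's inequality, except with probability $e^{-L_1}$, for all $K$,
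\[
\sum_{k\le K}\mu_k\le2\sum_{k\le K}X_k+2L_1\le2(2+\ln K)+2L_1\le4L_K .
\]
The second step holds because the nonzero $X_k$ are $1,1,\frac12,\frac13,\dots$ in this order, and the third by \eqref{eq:log}. Finally, $L_k\le L_K$ for $k\le K$, and the union bound over sites costs $2SAHe^{-L_1}\le\delta/4$.
\end{proof}

\subsection{Regret Analysis}\label{app:regret}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\G_1\cap\G_2$, which has probability at least $1-\delta$.

\medskip\noindent\textbf{One site.}
Put $\rho_z=\sigma_z(f_z^*)$ for $z\in\Z^p$ and $\rho_z=\sqrt{d_z}$ for $z\in\Z^r$. We claim that in every episode,
\begin{equation}\label{eq:site}
e_z\lesssim\rho_z\eps_z+\sigma_z(\Delta_z)\sqrt{d_z}\,\eps_z+Hd_z\eps_z^2 .
\end{equation}
If $z$ is unvisited, then $e_z\le H\le H\eps_z^2$. Otherwise,
\[
\bar U_z-P\bar f=(\hat P-P)f^*+(\hat P-P)\Delta+b_z ,
\]
and Lemma~\ref{lem:concentration} bounds the first two terms as required. At a reward site, $b_z\le3\rho_z\eps$. At a transition site, parts (a) and (c) of the same lemma give
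\[
b_z\lesssim\big(\hat\sigma(f^*)+\hat\sigma(\Delta)\big)\eps+H\eps^2\lesssim\big(\sigma(f^*)+\sigma(\Delta)\big)\eps+H\sqrt d\,\eps^2 .
\]
This proves \eqref{eq:site}.

\medskip\noindent\textbf{One episode.}
Fix $k$ and a history $\mathcal H_k$ for which the conclusion of Lemma~\ref{lem:optimism} holds in episode $k$. Expectations in this step are conditional on that history only. Let $W_k=\sum_zq_ze_z=\E\sum_te_{z_t}$. By optimism and \eqref{eq:bar},
\begin{equation}\label{eq:episode}
V^*_1(s^k_1)-V^{\pi^k}(s^k_1)\le\bar M_1-\E\bar M_{2H+1}\le W_k .
\end{equation}
We now apply Lemma~\ref{lem:variance} twice. The process $M^*_t$ lies in $[0,H]$. By \eqref{eq:star}, $\Var_t(M^*_{t+1})=\sigma_{z_t}(f^*_{z_t})^2$, and the drifts $M_t^*-\E_tM^*_{t+1}$ are nonnegative with expected sum at most $H$. The process $D_t=\bar M_t-M_t^*$ lies in $[0,3H]$ by optimism, and $D_{2H+1}=0$. By \eqref{eq:star} and \eqref{eq:bar}, $\Var_t(D_{t+1})=\sigma_{z_t}(\Delta_{z_t})^2$ and $D_t-\E_tD_{t+1}\le e_{z_t}$. Therefore
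\begin{equation}\label{eq:variances}
\sum_zq_z\,\sigma_z(f_z^*)^2\le3H^2,\qquad\sum_zq_z\,\sigma_z(\Delta_z)^2\le6HW_k .
\end{equation}

\medskip\noindent\textbf{All episodes.}
Fix $K$, and let $W=\sum_{k\le K}W_k$, $L=L_K$ and $\Gamma=L^2\sum_zd_z$. Multiply \eqref{eq:site} by $q_z^k$ and sum over $z$ and $k\le K$. By Lemma~\ref{lem:counts}, the last term sums to at most $4H\Gamma$. For the others, we use Cauchy--Schwarz, Lemma~\ref{lem:counts}, \eqref{eq:variances} and $\sum_{z\in\Z^r}q^k_z=H$:
\begin{align*}
\sum_k\sum_{z\in\Z^p}q_z^k\,\sigma_z(f_z^*)\,\eps_z^k&\le\sqrt{3H^2K}\cdot\sqrt{4|\Z^p|L^2},\\
\sum_k\sum_{z\in\Z^r}q_z^k\sqrt{d_z}\,\eps_z^k&\le\sqrt{HK}\cdot\sqrt{4SAHL^2},\\
\sum_k\sum_{z}q_z^k\,\sigma_z(\Delta^k_z)\sqrt{d_z}\,\eps_z^k&\le\sqrt{6HW}\cdot\sqrt{4\Gamma}.
\end{align*}
Hence, for an absolute constant $C$,
\[
W\le C\Big(HL\sqrt{|\Z^p|K}+HL\sqrt{SAK}+\sqrt{WH\Gamma}+H\Gamma\Big).
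\]
The quantity $W$ is finite, and $C\sqrt{WH\Gamma}\le W/2+C^2H\Gamma/2$. With Proposition~\ref{prop:bellman} and \eqref{eq:episode}, this gives
\[
\Reg(K)\le W\lesssim HL\sqrt{|\Z^p|K}+HL\sqrt{SAK}+HL^2\sum_zd_z .
\]
With reward lookahead, $|\Z^p|=SAH$ and $\sum_zd_z=HSA(S+1)$. With transition lookahead, $|\Z^p|=SH$ and $\sum_zd_z=HS(S+2A)$. Finally, $L\lesssim\iota$ if $A\ge2$, and the regret is zero if $A=1$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Concentration Results}
The second bound below is of the kind proved by \citet{maurer2009}. We derive it directly from Bernstein's inequality.

\begin{lemma}\label{lem:deviation}
Let $\hat P$ be the empirical law of $n$ i.i.d.\ draws from $P$, and let $g$ be a fixed function with values in an interval of length $B$. Let $\lambda>0$ and $\eta=\sqrt{\lambda/n}$. With probability at least $1-4e^{-\lambda}$,
\[
|(\hat P-P)g|\le\sqrt2\,\sigma(g)\eta+B\eta^2/3\qquad\text{and}\qquad|\hat\sigma(g)-\sigma(g)|\le4B\eta .
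\]
\end{lemma}
\begin{proof}
We may assume $Pg=0$, so that $|g|\le B$. Write $\sigma=\sigma(g)$, $\hat\sigma=\hat\sigma(g)$ and $\beta=\sqrt2\sigma\eta+B\eta^2/3$. The function $g^2$ takes values in $[0,B^2]$ and has variance at most $B^2\sigma^2$. Bernstein's inequality for $g$ and for $g^2$ gives $|\hat Pg|\le\beta$ and $|\hat P(g^2)-\sigma^2|\le B\beta$, with the stated probability. Since $(\hat Pg)^2\le B\beta$, we get
\[
|\hat\sigma^2-\sigma^2|\le2B\beta\le3B\eta\sigma+B^2\eta^2 .
\]
If $\hat\sigma+\sigma\le B\eta$, the second claim is immediate. Otherwise, divide by $\hat\sigma+\sigma$.
\end{proof}

\subsection{Analysis of Variance Terms}
\begin{lemma}\label{lem:variance}
Let $Y_1,\dots,Y_{T+1}$ be an adapted process with values in $[0,B]$. Suppose that $Y_t-\E_tY_{t+1}\le\gamma_t$ for random variables $\gamma_t\ge0$. Then
\[
\E\sum_{t=1}^T\Var_t(Y_{t+1})\le\E[Y_{T+1}^2]+2B\,\E\sum_{t=1}^T\gamma_t .
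\]
\end{lemma}
\begin{proof}
We have
\[
\Var_t(Y_{t+1})=\E_t[Y_{t+1}^2]-Y_t^2+(Y_t-\E_tY_{t+1})(Y_t+\E_tY_{t+1})\le\E_t[Y_{t+1}^2]-Y_t^2+2B\gamma_t .
\]
Take expectations and sum over $t$.
\end{proof}

\section{Existing Results}\label{app:existing}
Let $\bar X$ be the average of $n$ i.i.d.\ copies of a real random variable $X$, and let $\lambda>0$.

\paragraph{Hoeffding's inequality} \citep[Theorem 2.8]{blm2013}. If $X$ takes values in an interval of length one, then $|\bar X-\E X|\le\sqrt{\lambda/n}$ with probability at least $1-2e^{-2\lambda}$.

\paragraph{Bernstein's inequality} \citep[Theorem 2.10]{blm2013}. If $|X-\E X|\le B$, then $|\bar X-\E X|\le\sqrt{2\Var(X)\lambda/n}+B\lambda/(3n)$ with probability at least $1-2e^{-\lambda}$.

\paragraph{Ville's inequality} \citep{ville1939}. If $(N_K)_{K\ge0}$ is a nonnegative supermartingale with $N_0=1$, then $\Pr(\exists K:N_K\ge e^{\lambda})\le e^{-\lambda}$.

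\end{document}
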